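# Learning Sparse Linear MDPs without Emulators: A Short Proof via Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $k$-sparse linear MDP, the rewards and transitions are linear in an unknown set of $k$ features out of $d$. Golowich, Moitra and Rohatgi proved that a near-optimal policy can be learned in polynomial time from a number of episodes that is logarithmic in $d$. Their proof builds emulators of the transitions, extracts policy covers from them, and controls the errors through an adaptive sequence of truncated MDPs.

We give a short, self-contained proof of their theorem in its general form, for all $\ell_1$-bounded linear MDPs. The algorithm is fitted value iteration with an exploration bonus. The bonus is a clipped linear function of the features, computed by one linear program. The analysis consists of a lemma about this program, a stopping-time argument, and the pigeonhole principle.

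## 1 Introduction

A reinforcement learning agent has to collect its own data. A standard way to guide it is *optimism*: add a bonus to the reward wherever the data are insufficient, plan for the modified reward, and repeat. The analysis then has two parts. The bonus must be large enough to pay for what the agent does not know, and the agent must be unable to keep collecting it forever.

**Linear MDPs.** When rewards and transitions are linear in $d$ known features, optimism gives a polynomial-time algorithm that uses $\mathrm{poly}(d)$ episodes [JYWJ20]. The bonus is the width of a confidence interval for linear regression. This bonus does not benefit from sparsity, because irrelevant features can keep almost every interval wide (Section 3.1).

### 1.1 Model

We study *$\ell_1$-bounded linear MDPs*, whose unknown parameters have total $\ell_1$ norm at most $C$ at each step (Definition 2.1). They include the $k$-sparse linear MDPs. The goal is to learn in polynomial time, with a number of episodes that depends on $d$ only through $\log d$.

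**Prior work.** Hao, Lattimore, Szepesvári and Wang [HLSW21] gave an algorithm for the sparse model when an exploratory policy is supplied. Xie, Foster, Bai, Jiang and Kakade [XFB+23] obtained general statistical guarantees from *coverability*, without an efficient algorithm. Golowich, Moitra and Rohatgi [GMR24] solved the problem with no exploration assumption. Theirs is the only proof that we know of. It occupies Sections 6–8 of their paper, and also draws on their Section 5 and two appendices.

> **Main Question.** Is there an efficiently computable bonus for which the two-part analysis of optimism works in sparse linear MDPs?

### 1.2 Main result

We construct such a bonus, and obtain a new proof of the main theorem of [GMR24].

**Theorem 1.1** (Informal version of Theorem 5.1). *In a $d$-dimensional $k$-sparse linear MDP with $A$ actions and horizon $H$, an $\epsilon$-optimal policy can be found with probability $1-\delta$ using $\mathrm{poly}(k,A,H,\epsilon^{-1},\log(d/\delta))$ episodes and $\mathrm{poly}(d,A,H,\epsilon^{-1},\log(1/\delta))$ time.*

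**Our techniques.** Our bonus at a state-action pair bounds the probability of landing, two steps later, in any set that is rare under the current data distribution. The proof has three steps.

1. A linear program finds such a bonus with small mean under the data distribution (Lemma 4.1).
2. Value iteration with this bonus is nearly optimistic. To see this, we follow the optimal policy until it first leaves the region covered by the data (Lemma 5.3).
3. In some round, the new policy is essentially covered by the earlier ones. It then collects little bonus and meets little regression error (Lemma 5.4).

The proof needs no emulator, greedy cover construction, policy search subroutine, discretized policy class, truncated MDP, or backup cover. It also has no induction establishing coverage layer by layer. The outside results used are Hoeffding's inequality, the textbook generalization bound for $\ell_1$-bounded predictors, the minimax theorem, and the polynomial-time solvability of linear programs.

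**What is borrowed.** The following ideas come from [GMR24]:

- looking two steps ahead through the action-averaged feature vector;
- regressing each coordinate of that vector on the current features;
- matching the predictions to a reweighting of sampled next states within a convex program;
- truncating the weights to prove feasibility (their Lemma 7.3).

The new ingredient is to solve for a linear function that bounds the mass *missed* by the reweighting, and to use that function as a bonus. The weights themselves are discarded, so they need not form a model of the transitions.

### 1.3 Application: Block MDPs

The application in [GMR24] carries over with their embedding. Suppose that states lie in $\{0,1\}^m$, and that rewards and transitions depend on the current state only through its leaf in an unknown decision tree of depth $\log_2 s$. Take one indicator feature for each pair consisting of an action and a conjunction of at most $\log_2 s$ literals. Each leaf-action pair contributes at most $1$ to each norm bound, so $C=sA$ and $d=A\,m^{O(\log s)}$. Theorem 5.1 then gives polynomial sample complexity and quasi-polynomial time.

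### 1.4 Additional related work

**Bonuses and mixtures of policies.** Our outer loop samples from a mixture of past policies, builds a bonus, and adds a new policy. It follows PC-PG [AHKS20] and its nonlinear extension [FYAY21], which use pointwise widths. Stopping a policy when it leaves a known region goes back to Kearns and Singh [KS02].

**Paying the bonus early.** Uehara, Zhang and Sun [UZS22] charge errors to a bonus at the preceding step, and prove optimism only at the initial distribution. Fan [Fan26] constructs linear exploration rewards that dominate a family of backups under linear Bellman completeness. That construction uses barycentric spanners and $\mathrm{poly}(d)$ episodes.

**Coverability.** Lemma 5.4 is a form of the potential argument of [XFB+23], and a related count bounds the number of phases in [GMR24]. Inequality (2) below is an instance of *pushforward coverability*, which Amortila, Foster and Krishnamurthy [AFK24] use for exploration with optimization oracles.

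### 1.5 Organization of the paper

Section 2 gives the model and two standard statistical lemmas, which are proved in Appendix A. Section 3 defines the bonus and shows that one exists. Section 4 computes it, and Section 5 proves the main theorem. Appendix B treats numerical precision.

## 2 Preliminaries

### 2.1 $\ell_1$-bounded linear MDPs and episodic RL

The state space is $\mathcal X$, the action set $\mathcal A$ has size $A$, and the horizon is $H$. As in [GMR24], we write sums over $\mathcal X$, which may be infinite. For a continuous space, read them as integrals of densities. We abbreviate a state-action pair as $z=(x,a)$.

Each episode starts at a state $x_1$ drawn from a fixed unknown distribution. At step $h$ the learner sees $x_h$, chooses $a_h$, and receives a reward in $[0,1]$ with mean $r_h(z_h)$. If $h<H$, it then moves to $x_{h+1}\sim P_h(\cdot\mid z_h)$.

**Definition 2.1** ([GMR24]). The MDP is an *$\ell_1$-bounded linear MDP with bound $C\ge1$* if
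$$P_h(x'\mid z)=\langle\phi_h(z),\mu_{h+1}(x')\rangle,\qquad r_h(z)=\langle\phi_h(z),\theta_h\rangle,$$
where all vectors lie in $\mathbb R^d$ and
$$\|\phi_h(z)\|_\infty\le1,\qquad \|\theta_h\|_1\le C,\qquad \sum_{x'}\|\mu_{h+1}(x')\|_1\le C.$$
The learner knows $C$ and can evaluate $\phi_h$. It does not know $\mu_{h+1}$ or $\theta_h$.

In a *$k$-sparse* linear MDP with bound $\Lambda$, the unknown vectors share a support of size $k$, and $\|\theta_h\|_\infty$ and $\sum_{x'}\|\mu_{h+1}(x')\|_\infty$ are at most $\Lambda$. Definition 2.1 then holds with $C=k\Lambda$. As in [GMR24], Theorem 1.1 refers to the case $\Lambda=\mathrm{poly}(k)$.

We use two consequences of the definition. For bounded $f:\mathcal X\to\mathbb R$, write $P_hf(z)=\sum_{x'}P_h(x'\mid z)f(x')$ and $\mu_{h+1}[f]=\sum_{x'}f(x')\mu_{h+1}(x')$. First, backups are linear:
$$P_hf=\langle\phi_h,\mu_{h+1}[f]\rangle,\qquad \|\mu_{h+1}[f]\|_1\le C\|f\|_\infty. \tag{1}$$
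Second, all transitions at a step are dominated by one measure of mass at most $C$:
$$P_h(x'\mid z)\le\|\mu_{h+1}(x')\|_1\qquad\text{for all } z,x'. \tag{2}$$

### 2.2 Additional notation

For a policy $\pi$, let $\mathbb E^\pi$ denote expectation over its trajectory, and let $J(\pi)=\mathbb E^\pi\sum_h r_h(z_h)$. Let $p_h^\pi(x)$ and $p_h^\pi(x,a)$ be the laws of $x_h$ and $z_h$. The action-averaged feature vector is
$$\phi_h^{\rm avg}(x)=\frac1A\sum_a\phi_h(x,a).$$
We write $\nu[f]$ for the mean of $f$ under a distribution $\nu$, and $y_+=\max(y,0)$. Projection onto an interval $I$ is denoted $\mathrm{clip}_I$.

Given $\epsilon,\delta\in(0,1)$, we fix the following parameters for the whole paper:
$$L=\Big\lceil\frac{40A^2H^4C^2}{\epsilon}\Big\rceil,\qquad R=L^2,\qquad K=L^3,\qquad \eta=L^{-4},$$
$$\tau=\frac{\eta^2}{100C^3},\qquad \gamma=\frac{\delta}{7dHL},\qquad n=\Big\lceil\frac{72\log(4d/\gamma)}{\tau^2}\Big\rceil .$$
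Here $L$ is the number of rounds, and $R$ and $K$ are thresholds on density ratios. The numbers $\eta$ and $\tau$ are statistical tolerances, $\gamma$ is a failure probability, and $n$ is the batch size.

### 2.3 Sparse regression

Let $(\xi_i,y_i)_{i\le n}$ be independent copies of a random pair $(\xi,y)\in[-1,1]^d\times[-1,1]$.

**Lemma 2.2** (Uniform convergence). *With probability at least $1-\gamma$, for all $w\in\mathbb R^d$ and $c\ge0$,*
$$\Big|\,\mathbb E(\langle\xi,w\rangle-c)_+-\frac1n\sum_i(\langle\xi_i,w\rangle-c)_+\Big|\le\tau\|w\|_1 .$$

For regression we use the constraint of the Dantzig selector [CT07], because it can be placed inside a linear program.

**Definition 2.3.** A vector $w$ *fits* the data $(\xi_i,y_i)_{i\le n}$ if
$$\|w\|_1\le C\qquad\text{and}\qquad\Big\|\frac1n\sum_i\xi_i\big(\langle\xi_i,w\rangle-y_i\big)\Big\|_\infty\le\tau .$$

**Lemma 2.4** (Prediction error). *Suppose that $\mathbb E[y\mid\xi]=\langle\xi,w^\star\rangle$ with $\|w^\star\|_1\le C$. With probability at least $1-2\gamma$, the vector $w^\star$ fits the data, and every $w$ that fits the data satisfies*
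$$\mathbb E|\langle\xi,w-w^\star\rangle|\le 0.6\,\eta/C .$$

## 3 Technical overview

### 3.1 The challenge of exploration

Suppose that every transition leads to a uniformly random state among $d-1$ states. Let the features be the constant $1$ and the indicators of these states. The transitions use only the constant feature. Yet after $o(d)$ transitions almost every state is unseen, and adding the indicator of an unseen state to a predictor changes nothing on the data. Pointwise confidence intervals are therefore wide almost everywhere, although there is nothing to explore.

The difficulty is that the worst predictor is chosen separately for each state. If the predictor has to be chosen *before* the transition into that state, then (2) limits its effect. Our bonus exploits this.

### 3.2 Why does a cheap bonus exist?

Fix a step $h<H$ and a distribution $\nu$ on state-action pairs. Let $\beta(x')=\nu[P_h(x'\mid\cdot)]$ be the law of the next state.

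**Definition 3.1** (Lookahead bonus). A *test function* is a function $g:\mathcal X\to[0,1]$ of the form $g=\langle\phi^{\rm avg}_{h+1},v\rangle$ with $\|v\|_1\le C$. A function $b:\mathcal X\times\mathcal A\to[0,1]$ is a *lookahead bonus* for $\nu$ at step $h$ if it has the following two properties.

1. *Small mean:* $\nu[b]\le 2C^2/R$.
2. *Domination:* $\nu\big[(P_hg-b-R\,\beta[g])_+\big]\le\eta$ for every test function $g$.

The test functions that matter are the following. For any set $U\subseteq\mathcal X$ and $h\le H-2$, equation (1) shows that
$$g_U(x)=\frac1A\sum_aP_{h+1}(U\mid x,a)=\big\langle\phi_{h+1}^{\rm avg}(x),\,\mu_{h+2}[\mathbf 1_U]\big\rangle \tag{3}$$
is a test function. So a single bonus accounts for every rare set $U$ at step $h+2$, and the learner never has to identify $U$.

**Lemma 3.2.** *Let $S=\{x':\|\mu_{h+1}(x')\|_1>R\,\beta(x')\}$. Then $\beta(S)\le C/R$. Moreover, for all $f:\mathcal X\to[-1,1]$ and all $z$,*
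$$P_hf(z)\le P_h(S\mid z)+R\,\beta[f_+].$$

*Proof.* Summing the inequality that defines $S$ gives $R\beta(S)\le C$. For the second claim, the states in $S$ contribute at most $P_h(S\mid z)$. Every other state has $P_h(x'\mid z)\le R\beta(x')$ by (2). ∎

Thus $P_h(S\mid\cdot)$, whose mean under $\nu$ is $\beta(S)$, is a lookahead bonus. The learner does not know this function. By (1), however, it is linear in $\phi_h$, so the learner can search for a linear function with the same properties.

### 3.3 Why do errors not compound?

We use Definition 3.1 in three places, and each costs $1/L$ times a polynomial in $A,H,C$.

- The data come from a mixture of at most $L$ policies. A policy covered by these collects a bonus of order $L/R$.
- The states that the optimal policy visits $K$ times more often than the data have data mass at most $1/K$. For this set, the term $R\beta[g]$ has order $R/K$.
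- Until the optimal policy enters that set, statistical errors are amplified by a factor of order $K$. They cost order $K\eta$.

The bonus at step $h$ does not depend on estimates made at other steps, so these costs add over the horizon.

## 4 Constructing a lookahead bonus

Keep $h,\nu,\beta$ as in Section 3.2, and abbreviate $\phi=\phi_h$ and $\psi=\phi^{\rm avg}_{h+1}$. We are given $n$ independent transitions $(z_i,x_i')$, with $z_i\sim\nu$ and $x_i'\sim P_h(\cdot\mid z_i)$. Within this section, write $\phi_i=\phi(z_i)$ and $\psi_i=\psi(x_i')$.

> **Algorithm 1:** `Bonus`
>
> 1. Over $u\in\mathbb R^d$, $W\in\mathbb R^{d\times d}$ and $q\in[0,R]^{n\times n}$, minimize $\frac1n\sum_i\langle\phi_i,u\rangle_+$ subject to:
>    - (a) $\|u\|_1\le C$;
>    - (b) for each $\ell\le d$, column $\ell$ of $W$ fits the data $(\phi_i,(\psi_i)_\ell)_{i\le n}$;
>    - (c) for each $i\le n$, $\ \big\|W^\top\phi_i-\frac1n\sum_jq_{ij}\psi_j\big\|_\infty\le\langle\phi_i,u\rangle+R\tau$.
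> 2. Return $b=\mathrm{clip}_{[0,1]}\big(C\langle\phi,u\rangle\big)$, or $b=0$ if the program is infeasible.

With auxiliary variables for absolute values and positive parts, this is a linear program of size $\mathrm{poly}(n,d)$. By (b), the vector $W^\top\phi_i$ predicts the next average feature vector. Constraint (c) asks that a bounded reweighting of the observed next states explain this prediction, and charges the unexplained part to $u$.

**Lemma 4.1.** *With probability at least $1-4d\gamma$, Algorithm 1 returns a lookahead bonus for $\nu$ at step $h$.*

*Proof.* Let $W^\star=\sum_{x'}\mu_{h+1}(x')\psi(x')^\top$. By (1), its columns have $\ell_1$ norm at most $C$, and
$$\langle\phi,W^\star v\rangle=P_h\langle\psi,v\rangle\qquad\text{for all } v\in\mathbb R^d. \tag{4}$$
Assume that the conclusion of Lemma 2.2 holds for both samples $(\phi_i)$ and $(\psi_i)$. Assume also that the conclusion of Lemma 2.4 holds for the $d$ regressions in (b), whose true parameters are the columns of $W^\star$. These assumptions fail with probability at most $2\gamma+2d\gamma\le4d\gamma$.

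We first eliminate $q$. By the minimax theorem, every $y\in\mathbb R^d$ satisfies
$$\min_{q\in[0,R]^n}\ \max_{\|v\|_1\le1}\Big\langle y-\frac1n\sum_jq_j\psi_j,\,v\Big\rangle=\max_{\|v\|_1\le1}\Big\{\langle y,v\rangle-\frac Rn\sum_j\langle\psi_j,v\rangle_+\Big\}.$$
Hence, for given $(u,W)$, some $q$ satisfies (c) if and only if
$$\langle\phi_i,Wv\rangle\le\langle\phi_i,u\rangle+\frac Rn\sum_j\langle\psi_j,v\rangle_++R\tau\qquad\text{for all } i \text{ and all } \|v\|_1\le1. \tag{5}$$

**Feasibility.** Take $S$ from Lemma 3.2 and put $u^\star=\mu_{h+1}[\mathbf 1_S]$, so that $\langle\phi,u^\star\rangle=P_h(S\mid\cdot)$. The pair $(u^\star,W^\star)$ satisfies (a) by (1), and (b) by Lemma 2.4. For $\|v\|_1\le1$, equation (4), Lemma 3.2 and Lemma 2.2 give
$$\langle\phi_i,W^\star v\rangle\le\langle\phi_i,u^\star\rangle+R\,\beta[\langle\psi,v\rangle_+]\le\langle\phi_i,u^\star\rangle+\frac Rn\sum_j\langle\psi_j,v\rangle_++R\tau .$$
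This is (5), so the program is feasible. From now on, $(u,W)$ is the computed solution.

**Small mean.** By Lemma 2.2, the optimality of $u$, and Lemma 2.2 again,
$$\nu[\langle\phi,u\rangle_+]\le\nu[\langle\phi,u^\star\rangle_+]+2C\tau=\beta(S)+2C\tau\le 2C/R. \tag{6}$$
Since $b\le C\langle\phi,u\rangle_+$, we get $\nu[b]\le2C^2/R$.

**Domination.** Let $g=\langle\psi,v\rangle$ be a test function, and put $c=R\beta[g]+2CR\tau$. Since $g\ge0$, Lemma 2.2 gives $\frac1n\sum_j\langle\psi_j,v\rangle_+\le\beta[g]+C\tau$. Applying (5) to $v/C$ and multiplying by $C$ therefore yields
$$\langle\phi_i,Wv-Cu\rangle\le c\qquad\text{for all } i.$$
We have $\|Wv-Cu\|_1\le2C^2$, so Lemma 2.2 implies
$$\nu\big[(\langle\phi,Wv-Cu\rangle-c)_+\big]\le2C^2\tau .$$
Next, by (4) and Lemma 2.4 applied to each column $W_\ell$,
$$\nu\big[|P_hg-\langle\phi,Wv\rangle|\big]\le\sum_\ell|v_\ell|\;\nu\big[|\langle\phi,W^\star_\ell-W_\ell\rangle|\big]\le0.6\,\eta .$$
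Combining the last two displays, and using $R\eta\le1$, we obtain
$$\nu\big[(P_hg-C\langle\phi,u\rangle-R\beta[g])_+\big]\le0.6\,\eta+2C^2\tau+2CR\tau\le\eta .$$
Finally, replacing $C\langle\phi,u\rangle$ by $b$ cannot increase the integrand. Clipping lowers the value only where $b=1$, and there the new integrand is zero because $P_hg\le1$. ∎

## 5 Learning a near-optimal policy

We now prove Theorem 8.1 of [GMR24], which implies Theorem 1.1.

**Theorem 5.1** (Efficient learning of $\ell_1$-bounded linear MDPs). *Let $\epsilon,\delta\in(0,1)$. Consider any $d$-dimensional $\ell_1$-bounded linear MDP with bound $C$, $A$ actions and horizon $H$. With probability at least $1-\delta$, Algorithm 2 returns a deterministic Markov policy $\hat\pi$ with*
$$J(\hat\pi)\ge\max_\pi J(\pi)-\epsilon .$$
*It uses $(H+1)Ln=\mathrm{poly}(C,A,H,\epsilon^{-1},\log(d/\delta))$ episodes and $\mathrm{poly}(d,C,A,H,\epsilon^{-1},\log(1/\delta))$ time.*

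The statement in [GMR24] leaves the dependence of the running time on $C$ implicit. Their algorithm also draws more than $C$ episodes, and their Theorem 7.15 displays this dependence. It can be dropped whenever $C\le\mathrm{poly}(d)$, as in Theorem 1.1.

Put $B_h=2AH(H+1-h)$ and $B=B_1=2AH^2$.

> **Algorithm 2:** `LookaheadVI`
>
> 1. Let $\pi^0$ be the policy that always plays one fixed action.
> 2. For each round $t=1,\dots,L$:
>    - Define the *sampling policy* as follows. At the start of an episode, draw $s$ uniformly from $\{0,\dots,t-1\}$. At each step, independently, play a uniformly random action with probability $\frac1{2H}$, and otherwise follow $\pi^s$.
>    - Set $V_{H+1}=0$. For $h=H,\dots,1$:
>      - Run the sampling policy for $n$ fresh episodes. Record the pairs $z_i$, rewards $\hat r_i$ and next states $x_i'$ at step $h$.
>      - If $h\le H-2$, compute $b_h$ from these transitions by Algorithm 1. Otherwise set $b_h=0$.
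>      - Find $w_h$ that fits the data $\big(\phi_h(z_i),\,(\hat r_i+V_{h+1}(x_i'))/B\big)_{i\le n}$. If there is none, set $w_h=0$.
>      - Set $Q_h=\mathrm{clip}_{[0,B_h]}\big(B\langle\phi_h,w_h\rangle+AH\,b_h\big)$.
>      - Set $V_h(x)=\max_aQ_h(x,a)$, and let $\pi_h^t(x)$ be the first maximizing action.
> 3. Run each of $\pi^1,\dots,\pi^L$ for $n$ episodes. Return the one with the highest average total reward.

At $h=H$ there is no next state, and all terms involving $V_{H+1}$ are zero.

Let $\nu_h^t(x)$ and $\nu^t_h(x,a)$ be the laws of $x_h$ and $z_h$ under the sampling policy of round $t$. They satisfy
$$\nu^t_{h+1}(x')=\nu_h^t[P_h(x'\mid\cdot)],\qquad \nu_h^t(x)\le2AH\,\nu_h^t(x,a), \tag{7}$$
$$p_h^{\pi^s}(z)\le2L\,\nu_h^t(z)\qquad\text{for all } s<t. \tag{8}$$
For (8), note that the sampling policy draws $s$ and takes no random action with probability at least $\frac1L(1-\frac1{2H})^H\ge\frac1{2L}$. We omit the superscript $t$ when the round is fixed.

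### 5.1 Accuracy under the data distribution

Define the Bellman residuals $e_h$ of a round by
$$Q_h=r_h+AH\,b_h+P_hV_{h+1}+e_h . \tag{9}$$
Call the round *good* if $\nu_h[|e_h|]\le B\eta$ for all $h$, and $b_h$ is a lookahead bonus for $\nu_h$ for all $h\le H-2$.

**Lemma 5.2.** *We always have $|e_h|\le B$. With probability at least $1-6dHL\gamma$, all rounds are good.*

*Proof.* Both $Q_h$ and $r_h+AHb_h+P_hV_{h+1}$ take values in $[0,B_h]$, because $1+AH+B_{h+1}\le B_h$. Hence $|e_h|\le B$, and clipping can only reduce the error:
$$|e_h|\le B\,|\langle\phi_h,w_h-w_h^\star\rangle|,\qquad\text{where } w_h^\star=\big(\theta_h+\mu_{h+1}[V_{h+1}]\big)/B .$$
By (1), $\|w_h^\star\|_1\le C(1+B_{h+1})/B\le C$.

Condition on everything that precedes the batch for step $h$. Then $\nu_h$ and $V_{h+1}$ are fixed, the samples are independent, and the labels lie in $[0,1]$ with conditional mean $\langle\phi_h(z_i),w_h^\star\rangle$. By Lemmas 2.4 and 4.1, the requirements at step $h$ fail with probability at most $2\gamma+4d\gamma\le6d\gamma$. A union bound over the $HL$ batches finishes the proof. ∎

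### 5.2 Optimism

**Lemma 5.3.** *In a good round, every policy $\pi$ satisfies*
$$J(\pi)\le\mathbb E[V_1(x_1)]+8A^2H^4/L .$$

*Proof.* Define the sets
$$U_h=\{x:\ p_h^\pi(x)>K\nu_h(x)\},\qquad\text{so that}\qquad\nu_h(U_h)\le1/K .$$
We have $p_1^\pi(x)=\nu_1(x)$, and then $p^\pi_2(x)\le2AH\nu_2(x)$ by (7). Since $K\ge2AH$, the sets $U_1$ and $U_2$ are empty.

Run $\pi$. Let $\zeta$ be the first $h$ with $x_h\in U_h$, or $H+1$ if there is none. The event $\{h<\zeta\}$ is determined by $x_1,\dots,x_h$. For $x\notin U_h$, inequality (7) gives $p_h^\pi(x,a)\le K\nu_h(x)\le2AHK\nu_h(x,a)$. Therefore
$$\mathbb E^\pi\big[\mathbf 1\{h<\zeta\}f(z_h)\big]\le2AHK\,\nu_h[f]\qquad\text{for all } f\ge0. \tag{10}$$

**The bonus pays for leaving the covered region.** Fix $h\le H-2$, and let $g$ be the test function (3) for $U=U_{h+2}$. By (7),
$$\nu_{h+1}[g]\le2H\,\nu_{h+2}(U_{h+2})\le2H/K .$$
Whichever action is taken at $x_{h+1}$, the next state lies in $U_{h+2}$ with probability at most $A\,g(x_{h+1})$. Hence
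$$
\begin{aligned}
\Pr{}^\pi[\zeta=h+2]&\le A\,\mathbb E^\pi\big[\mathbf 1\{h<\zeta\}\,P_hg(z_h)\big]\\
&\le A\Big(\mathbb E^\pi\big[\mathbf 1\{h<\zeta\}\,b_h(z_h)\big]+\frac{2HR}{K}+2AHK\eta\Big)\\
&\le A\,\mathbb E^\pi\big[\mathbf 1\{h<\zeta\}\,b_h(z_h)\big]+\frac{4A^2H}{L}.
\end{aligned}
$$
The second line applies (10) to $f=(P_hg-b_h-R\nu_{h+1}[g])_+$, which has $\nu_h[f]\le\eta$ by domination. The third line uses $R/K=K\eta=1/L$.

Now sum over $h$. Since $\zeta\le H$ forces $\zeta\ge3$, and the total reward is at most $H$,
$$J(\pi)\le\mathbb E^\pi\sum_{h<\zeta}r_h(z_h)+H\Pr{}^\pi[\zeta\le H]\le\mathbb E^\pi\sum_{h<\zeta}(r_h+AHb_h)(z_h)+\frac{4A^2H^3}{L}. \tag{11}$$

**The estimates are accurate until then.** By (9) and the inequality $Q_h(x,a)\le V_h(x)$,
$$
\begin{aligned}
\mathbb E^\pi\sum_{h<\zeta}(r_h+AHb_h)(z_h)&\le\mathbb E^\pi\sum_{h<\zeta}\Big(V_h(x_h)-V_{h+1}(x_{h+1})+|e_h(z_h)|\Big)\\
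&\le\mathbb E[V_1(x_1)]+H\cdot2AHK\cdot B\eta .
\end{aligned}
$$
In the last step the values telescope to $V_1(x_1)-V_\zeta(x_\zeta)\le V_1(x_1)$, and (10) bounds the residuals. The final term equals $4A^2H^4/L$. Together with (11), this proves the lemma. ∎

### 5.3 Some policy is covered by its predecessors

**Lemma 5.4.** *In every execution there is a round $t$ such that, for all $F\ge 0$ and all functions $f_1,\dots,f_H:\mathcal X\times\mathcal A\to[0,F]$,*
$$\mathbb E^{\pi^t}\sum_hf_h(z_h)\le2L\sum_h\nu_h^t[f_h]+\frac{F\,AHC}{L}.$$

*Proof.* Let $m_h^t(z)=\max_{s\le t}p_h^{\pi^s}(z)$ and $\Phi_t=\sum_{h,z}m_h^t(z)$. For $h\ge2$, inequality (2) gives $m_h^t(x,a)\le\|\mu_h(x)\|_1$. For $h=1$, the value $m_1^t(x,a)$ is at most the initial probability of $x$. Thus
$$0\le\Phi_0\le\Phi_1\le\dots\le\Phi_L\le AHC,$$
and some round $t$ has $\Phi_t-\Phi_{t-1}\le AHC/L$. By (8),
$$p_h^{\pi^t}\le m_h^{t-1}+(m_h^t-m_h^{t-1})\le2L\,\nu_h^t+(m_h^t-m_h^{t-1}).$$
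Multiply by $f_h$ and sum over $z$ and $h$. ∎

### 5.4 Putting it all together

*Proof of Theorem 5.1.* Suppose that all rounds are good, and consider the round $t$ given by Lemma 5.4. Put $f_h=AHb_h+|e_h|$. Then
$$0\le f_h\le3AH^2,\qquad\nu^t_h[f_h]\le\frac{2AHC^2}{R}+B\eta\le\frac{4AH^2C^2}{L^2}.$$
The policy $\pi^t$ is greedy, so $V_h(x_h)=Q_h(z_h)$ along its trajectory. Telescoping (9) and applying Lemma 5.4 gives
$$\mathbb E[V_1(x_1)]\le J(\pi^t)+\mathbb E^{\pi^t}\sum_hf_h(z_h)\le J(\pi^t)+\frac{8AH^3C^2}{L}+\frac{3A^2H^3C}{L}.$$
By Lemma 5.3, it follows that
$$\max_\pi J(\pi)-J(\pi^t)\le\frac{19A^2H^4C^2}{L}\le\frac\epsilon2 .$$

By Hoeffding's inequality, each average in step 3 is within $H\tau\le\epsilon/4$ of its mean, except with probability $2e^{-2n\tau^2}\le\gamma$. When all of them are, $J(\hat\pi)\ge J(\pi^t)-\epsilon/2$. With Lemma 5.2, the total failure probability is at most $6dHL\gamma+L\gamma\le\delta$.

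The algorithm uses $HLn$ episodes in step 2 and $Ln$ in step 3. It solves at most $2HL$ linear programs of size $\mathrm{poly}(n,d)$, each in polynomial time (see Appendix B). Each $Q_h$ is stored as two vectors in $\mathbb R^d$, so evaluating $V_h$ or $\pi_h^t$ at a state takes $O(Ad)$ operations. This gives the stated running time. ∎

## Appendix A. Technical lemmas

We use the following case of the standard Rademacher bound for the $\ell_1$ ball [SB14, Theorem 26.15]. Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi\in[-1,1]^D$, and let $\lambda:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\lambda(0)=0$. With probability at least $1-\gamma'$, every $w$ with $\|w\|_1\le1$ satisfies
$$\mathbb E\,\lambda(\langle\xi,w\rangle)-\frac1n\sum_i\lambda(\langle\xi_i,w\rangle)\le2\sqrt{\frac{2\log(2D)}n}+\sqrt{\frac{2\log(2/\gamma')}n}.$$

*Proof of Lemma 2.2.* If $c\ge\|w\|_1$, both terms vanish. Otherwise write $\langle\xi,w\rangle-c=\langle(\xi,-1),(w,c)\rangle$, where $\|(w,c)\|_1\le2\|w\|_1$. Apply the bound above with $D=d+1$ and $\gamma'=\gamma/2$, once for $\lambda(y)=y_+$ and once for $\lambda(y)=-(y_+)$. By positive homogeneity, the deviation is at most
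$$2\|w\|_1\cdot3\sqrt{2\log(4d/\gamma)/n}\le\tau\|w\|_1. \qquad ∎$$

*Proof of Lemma 2.4.* Each coordinate of $\xi(\langle\xi,w^\star\rangle-y)$ has mean zero and lies in $[-2,2]$. By Hoeffding's inequality, $w^\star$ fits the data except with probability $2d\,e^{-n\tau^2/8}\le\gamma$. Assume that it does, and that the conclusion of Lemma 2.2 holds.

Let $w$ also fit the data, and put $\Delta=w-w^\star$. Then
$$\frac1n\sum_i\langle\xi_i,\Delta\rangle^2\le\|\Delta\|_1\,\Big\|\frac1n\sum_i\xi_i\langle\xi_i,\Delta\rangle\Big\|_\infty\le2C\cdot2\tau .$$
By Cauchy–Schwarz, $\frac1n\sum_i|\langle\xi_i,\Delta\rangle|\le2\sqrt{C\tau}$. Applying Lemma 2.2 to $\Delta$ and $-\Delta$ with $c=0$ gives
$$\mathbb E|\langle\xi,\Delta\rangle|\le2\sqrt{C\tau}+4C\tau\le6\sqrt{C\tau}=0.6\,\eta/C. \qquad ∎$$

## Appendix B. Linear programming details

The main text solves each linear program exactly. This takes time polynomial in the bit length of its coefficients. The following rounding keeps that length small, even for real-valued features, at the cost of a factor $4$ in the number of episodes.

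Take $C$ to be an integer, and replace $n$ by $4n$. The two concentration bounds in Appendix A then hold with $\tau/2$. Consequently the true parameters $w_h^\star$ and $(u^\star,W^\star)$ satisfy their constraints with $\tau/2$ in place of $\tau$.

Round all feature vectors and labels toward zero, to multiples of $\tau/(16C)$. At any point satisfying the norm constraints and $q\in[0,R]^{n\times n}$, this changes:

- the $\ell_\infty$ norm in Definition 2.3 by at most $\tau/4$;
- the difference between the two sides of (c) by at most $R\tau/4$;
- the objective of Algorithm 1 by at most $\tau/16$.

Now solve the rounded programs with $3\tau/4$ in place of $\tau$. The true parameters remain feasible, and every solution satisfies the original constraints. The original objective at the computed $u$ exceeds its value at $u^\star$ by at most $\tau/8$. This replaces $2C\tau$ in (6) by at most $3C\tau$, and the bound $2C/R$ still holds. The rest of the proof is unchanged.
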